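\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\nx}{next}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\alg}{\texttt{CE-ZSG}}

\title{The Price of an Arbitrary Opponent\\ in Unknown Zero-sum Stochastic Games}
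\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much harder it is to learn an infinite-horizon zero-sum stochastic game against an arbitrary opponent than against a stationary one. Let $\Theta$ be any finite class of games with $S$ states, and suppose that the Markov decision processes induced by stationary opponents can be learned in $n$ steps. We give an algorithm that learns against every history-dependent opponent in $\otil(n\min\{n,h,S\}\log|\Theta|)$ steps of a single trajectory. Here $h\le\infty$ is a recurrence time. No structure is assumed on $\Theta$, and the opponent may know the game and hide its actions. The dependence on $n$, $h$ and $\log|\Theta|$ is optimal up to logarithmic factors. In particular, $\sqrt T$ regret against stationary opponents always gives $\sqrt T$ regret against arbitrary ones in ergodic and in finite-horizon games. Under the finite-diameter assumption alone, with no bound on the number of states, it gives $T^{3/4}$, and this exponent cannot be improved.
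\end{abstract}

\section{INTRODUCTION}

Competitive reinforcement learning (RL) is best understood under self-play, where one algorithm controls both sides. An agent that is deployed against another party has no such control. Its opponent may change its behavior at any time, and may understand the environment better than the agent does. The agent would nevertheless like to earn the value of the game.

We study this online problem in infinite-horizon two-player zero-sum stochastic games (SGs) with the average-reward criterion. An opponent with a fixed stationary policy can be absorbed into the environment. The agent then faces a Markov decision process (MDP), and all of single-agent RL applies. As \citet{jjn} point out, this argument breaks down for a history-dependent opponent. Guarantees against arbitrary opponents have therefore been proved for one model class at a time, by redoing a single-agent analysis for games. This leaves a basic question. \emph{If a class of games can be learned against stationary opponents, can it be learned against arbitrary ones, and at what price?}

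We answer it for every finite class $\Theta$. Let $L=\log_2(2|\Theta|)$, let $S$ be the number of states, and let $h\le\infty$ bound the expected time to reach some fixed state however the players act. Suppose that regret $\otil(t^\alpha)$ is achievable against stationary opponents. Our algorithm, \emph{Committee Elimination for Zero-sum Stochastic Games} (\alg), then has high-probability regret
\begin{equation}\label{eq:intro}
\otil\Big(T^{\alpha}\big(L\min\{h,\,S,\,\sqrt{T/L}\}\big)^{1-\alpha}\Big)
\end{equation}
against every opponent, where $\otil$ hides logarithms of $T$ and of the failure probability. The hypothesis is weak: a Bayesian bound suffices, and the single-agent learner may be told how the stationary opponent plays in each game.

We also prove that \eqref{eq:intro} is optimal in $T$, $L$ and $h$. For example, there are classes of games of diameter $3$ in which one algorithm has regret $\otil(\sqrt t)$ against every unknown stationary opponent, while an opponent that remembers only the previous state forces regret $\widetilde\Omega(T^{3/4})$ on every algorithm.

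\subsection*{Related Literature}

SGs go back to \citet{shapley}. Regret bounds for average-reward MDPs are given by \citet{jaksch} and \citet{ouyang}, and \citet{fkqr} treat general model classes in the episodic setting. Such bounds are the input to our reduction.

\paragraph{Stochastic Games.} Tabular average-reward SGs with an arbitrary opponent are studied by \citet{rmax}, \citet{wei17}, \citet{cravic} and \citet{jjn}. For tabular finite-horizon SGs with hidden opponent actions, \citet{tian} obtain regret of order $T^{2/3}$ and \citet{liu26} obtain $\sqrt T$. Results with function approximation \citep{xie,jin,xiong} assume a finite horizon and a particular structure. The hardness results of \citet{liu22} and \citet{nguyen} concern benchmarks stronger than the value of the game.

\paragraph{General Model Classes.} The closest general results use decision-estimation coefficients. \citet{frss} and \citet{chen} prove upper bounds against adaptive adversaries together with lower bounds that use stationary ones, and \citet{appel} treat set-valued models. In these frameworks no state is carried from one round to the next. An episode of a game is one round, so a stationary adversary in their sense need not play a stationary policy of the game. \citet{ffgr} relate multi-agent to single-agent complexity, under additional conditions, when one learner controls all players and seeks an equilibrium. To our knowledge, neither a reduction to stationary policies along a single trajectory nor a lower bound on its price was known.

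\paragraph{Comparison with \texttt{PSRL-ZSG} \citep{jjn}.}
\begin{itemize}
\item \texttt{PSRL-ZSG} extends one MDP algorithm to tabular SGs. Its guarantee is Bayesian, and its opponent is observed and does not know the game. Our theorem extends any regret bound for the induced MDPs, and the resulting guarantee has none of these three restrictions. We do not improve the tabular rates, and our algorithm is not computationally efficient.
\item \citet{wei17} obtain $\sqrt T$ regret under ergodicity and $T^{2/3}$ under finite diameter. \citet{jjn} close this gap for tabular Bayesian regret. Our lower bound shows that the two assumptions really differ for general classes. The term $S$ in \eqref{eq:intro} explains why the difference does not appear in the tabular case.
\item Their analysis applies the Bellman equation of a sampled game. Ours uses a multiplicative Bellman inequality for a whole set of games. If it has no bounded solution, we extract a stationary opponent that defeats every learner.
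\end{itemize}

Several tools are borrowed. The minimax step in Lemma~\ref{lem:plan} is a form of exploration by optimization \citep{ls,frss}, and testing a model by betting is close to \citet{appel}. The change of measure in Lemma~\ref{lem:potential} is a version of Hellinger subadditivity \citep{jayram,fkqr}. Bounding the movement of monotone value estimates by the number of states is familiar from optimistic Q-learning \citep{wei20}. That memory matters in games about visiting many targets is known from \citet{fh}.

\section{PRELIMINARIES}

Fix a finite state space $\cS$ of size $S$, finite action sets $\cA^1$ and $\cA^2$ (which may depend on the state), and a finite set $\cO$ of outcomes. An outcome $o$ determines a reward $r(o)\in[0,1]$ and a next state $\nx(o)$. A \emph{game} is a kernel $\theta(o|s,a,b)$. The agent knows a finite class $\Theta$ that contains the true game $\theta_*$. We write $L=\log_2(2|\Theta|)$ and $[k]=\{1,\dots,k\}$.

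At time $t$ the agent and the opponent draw $a_t\in\cA^1$ and $b_t\in\cA^2$, independently given the past. Then $o_t\sim\theta_*(\cdot|s_t,a_t,b_t)$, the agent receives $r_t=r(o_t)$, and $s_{t+1}=\nx(o_t)$. The agent sees $s_1$, its own actions and the outcomes. We say that \emph{actions are observed} if $\cO$ is partitioned into sets $\cO_b$ such that $\theta(\cO_b|s,a,b)=1$ always. This is the setting of \citet{jjn}. We do not require it.

Each game has a benchmark $J(\theta)\in[0,1]$, and the regret is
\[
\Reg_t=\sum_{i=1}^t\big(J(\theta_*)-r_i\big).
\]
The intended benchmark is the maximin average reward. It does not depend on the initial state under the following standard assumption \citep{federgruen,wei17}.

\begin{assumption}[Finite Diameter]\label{ass:diam}
In every game of $\Theta$, each stationary policy of the opponent induces an MDP of diameter at most $D$. That is, the agent can travel between any two states in at most $D$ expected steps.
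\end{assumption}

Our lower bound satisfies Assumption~\ref{ass:diam}. Our upper bound does not need it, and holds for any function $J$.

The \emph{recurrence time} $h$ is the least integer for which some state $s_0$ satisfies
\[
\E\big[\min\{t\ge1:s_{t+1}=s_0\}\big]\le h
\]
in every game of $\Theta$, from every initial state, however the actions are chosen. We set $h=\infty$ if there is no such integer. Repeated play of a finite-horizon game has $h$ of the order of the horizon. The ergodicity assumption of \citet{wei17}, with constant $D$, gives $h=O(D)$. Finite diameter gives no bound on $h$.

\paragraph{Stationary Opponent.} A \emph{stationary profile} $y=(y_\theta)_{\theta\in\Theta}$ assigns a stationary randomized policy of the opponent to each game. If actions are observed, we require all the $y_\theta$ to be equal, which only weakens the hypothesis below. A profile turns each $\theta$ into an MDP with kernel
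\[
\theta^y(o|s,a)=\sum_b y_\theta(b|s)\,\theta(o|s,a,b).
\]

\begin{definition}\label{def:learn}
Let $R\ge0$. The class $\Theta$ is \emph{$(n,R)$-learnable} if, for every stationary profile $y$, every prior $\nu$ on $\Theta$ and every initial state, some policy of the agent satisfies
\[
\PP\Big(\max_{t\le n}\Reg_t>R\Big)\le\frac14
\]
when $\theta_*\sim\nu$ and the opponent plays $y_{\theta_*}$. The policy may depend on $y$ and $\nu$.
\end{definition}

This is a statement about single-agent RL in classes of at most $|\Theta|$ MDPs. It follows from the usual regret bounds.

\begin{remark}
Suppose each induced MDP has a constant optimal gain that is at least $J(\theta)$, and a bias $v$ of span at most $H$. Under Assumption~\ref{ass:diam} this holds for the maximin benchmark with $H=D$. Suppose that for every profile, prior and initial state, some algorithm has expected Bayesian regret at most $\rho$ at time $n$ against the optimal gain. Then $\Theta$ is $(n,R)$-learnable with $R=4(\rho+2H+(H+1)\sqrt n)$.

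Indeed, by the Bellman equation the MDP regret at time $t$ equals $A_t+M_t+v(s_{t+1})-v(s_1)$. Here $A_t\ge0$ is nondecreasing, and $M_t$ is a martingale whose increments have variance at most $(H+1)^2/4$. So $\E A_n\le\rho+H$, and $\E\max_{t\le n}|M_t|\le(H+1)\sqrt n$ by Doob's inequality. Now apply Markov's inequality to $A_n+\max_{t\le n}|M_t|+H$.
\end{remark}

\paragraph{Arbitrary Opponent.} An arbitrary opponent may use any randomized history-dependent policy. It may know $\theta_*$ and the agent's algorithm, and it sees the whole past.

\section{COMMITTEE ELIMINATION FOR STOCHASTIC GAMES}

In this section, we describe \alg\ and state the results. The inputs are $\Theta$, a pair $(n,R)$ for which $\Theta$ is learnable, a horizon $T\ge n$, and $\delta\in(0,1)$. Put
\[
\Gamma=\min\{n,h,S\},\quad \lambda=\log\frac{4T}{\delta},\quad \eta=\frac1{40(R+1)},\quad \epsilon=\frac4{\eta n},\quad B=\frac{26\,\Gamma L\lambda^2}{\eta}.
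\]

The algorithm aims at a target reward $g$ and considers the games in $\Theta_g=\{\theta:J(\theta)\ge g\}$. A \emph{committee} is a nonempty set $\cE\subseteq\Theta_g$. We write $\avg_\theta$ for the uniform average over $\theta\in\cE$.

\begin{definition}\label{def:plan}
A \emph{plan} for $(g,\cE)$ consists of a stationary policy $x$ of the agent, a potential $\phi:\cS\to[0,1]$, and real-valued tests $u_\theta(s,a,o)\le2\log(4n)$ for $\theta\in\cE$, with the following property. Let $\bar u=\avg_\theta u_\theta$ and
\[
\xi(s,a,o)=\eta\big(g-r(o)\big)+\phi(\nx(o))-\phi(s)-\bar u(s,a,o)-\frac3n .
\]
Then for all $s$ and $b$,
\begin{align}
\sum_{a,o}x(a|s)\,\theta(o|s,a,b)\,e^{u_\theta(s,a,o)}&\le1\qquad\text{for all }\theta\in\cE,\label{eq:P1}\\
\sum_{a,o}x(a|s)\,\theta(o|s,a,b)\,e^{\xi(s,a,o)/2}&\le1\qquad\text{for all }\theta\in\Theta.\label{eq:P2}
\end{align}
\end{definition}

The test $u_\theta$ measures evidence against $\theta$. By \eqref{eq:P1}, no opponent can produce much evidence against the true game. By \eqref{eq:P2}, an agent that falls behind the target collects evidence against the committee. Lemma~\ref{lem:plan} shows that every committee has a plan. We fix one for each pair $(g,\cE)$.

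Algorithm~\ref{alg} follows one plan in each \emph{episode}. A \emph{phase} lasts until more than half of the remaining games are eliminated, and a \emph{run} lasts until all of $\Theta_g$ is eliminated. The stopping rule for episodes is the first of the following that applies.
\begin{enumerate}
\item If $\Gamma=n$, an episode lasts $m=n$ steps.
\item If $\Gamma=h$, it ends on arrival at $s_0$, or after $m=2h\lceil\log_2(4T/\delta)\rceil$ steps.
\item If $\Gamma=S$, it lasts $m=1$ step.
\end{enumerate}
In all cases $m\le5\Gamma\lambda$.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}
\STATE Play step $1$ arbitrarily.
\FOR{epochs $j=0,1,\dots$, where epoch $j$ is cut off after step $2^{j+1}$}
\LOOP
\STATE \emph{(New run.)} Let $t$ be the number of steps played so far.
\STATE $g\gets\epsilon+(r_1+\dots+r_t+1+3jB)/t$ and $\cD\gets\Theta_g$.
\STATE If $\cD=\emptyset$, play one arbitrary step.
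\WHILE{$\cD\ne\emptyset$}
\STATE \emph{(New phase.)} $q\gets\lceil|\cD|/2\rceil$. Set the score of every game to $0$.
\WHILE{$|\cD|\ge q$}
\STATE \emph{(New episode.)} Among the committees $\cE\subseteq\cD$ of size $q$, choose one whose potential at the current state is smallest.
\STATE Follow its policy for one episode. After each step $i$, add $u_\theta(s_i,a_i,o_i)$ to the score of each $\theta\in\cE$.
\STATE Remove from $\cD$ all games whose score exceeds $\lambda$.
\ENDWHILE
\ENDWHILE
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Theta$ be $(n,R)$-learnable. For every $\theta_*\in\Theta$, every initial state and every opponent, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\max_{t\le T}\Reg_t\le(R+1)\Big(160\,\frac Tn+5000\,\min\{n,h,S\}\,L\log^3\frac{4T}\delta\Big).
\]
\end{theorem}

Thus, if $n$ steps suffice for average regret $(R+1)/n$ against stationary opponents, then $\otil(n\min\{n,h,S\}L)$ steps suffice for the same average regret, up to a constant factor, against all opponents.

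\begin{corollary}\label{cor}
Let $\alpha\in(0,1)$, $c\ge1$ and $L\le T$. If $\Theta$ is $(n,cn^\alpha)$-learnable for all $n\le T$, then regret $\otil(c\,T^\alpha(L\gamma)^{1-\alpha})$ is achievable against every opponent, where $\gamma=\min\{h,S,\sqrt{T/L}\}$.
\end{corollary}

\begin{proof}
Take $n=\lceil T/(L\gamma)\rceil$. Then $T/n\le L\gamma$, $n\le2T/(L\gamma)$ and $\Gamma\le2\gamma$.
\end{proof}

The induced MDPs often inherit the structure of the games. A low-rank kernel keeps its rank bound under every profile. When actions are observed, known linear or linear-mixture features are simply averaged over the opponent's policy.

An infinite class can be replaced by a finite subclass that approximates every kernel within $\delta/T$ in total variation, uniformly over $(s,a,b)$, and its benchmark within $1/T$. By coupling the two trajectories, this adds at most $\delta$ to the failure probability and $1$ to the regret.

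The next theorem shows that the price in Theorem~\ref{thm:upper} has to be paid.

\begin{theorem}\label{thm:lower}
There are a constant $k_0$ and integers $h_k\asymp k\log^2k$ such that the following holds. Let $k\ge k_0$ and $Z,d\ge1$ be integers, let $\Delta\in(0,1]$, and put
\[
N=Zh_k,\qquad T=d\lfloor Zk^2/16\rfloor .
\]
There is a class $\Theta$ with observed actions and the following properties.
\begin{enumerate}
\item[(i)] $L=O(d\log T)$, $h\le h_k+1$, and Assumption~\ref{ass:diam} holds with $D=3$. The value of each game, and the optimal gain of each induced MDP, is $J(\theta)=\Delta$.
\item[(ii)] One algorithm, which is not told the opponent's policy, satisfies
\[
\E\,\Reg_t\le\Delta\min\{t,\,9N\log(et)\}
\]
for all $t$, all $\theta_*$, all initial states and all stationary opponents.
\item[(iii)] For a certain initial state, there is an opponent against which every algorithm has $\E\,\Reg_T\ge\Delta T/2$ when $\theta_*$ is uniform on $\Theta$. This opponent does not know $\theta_*$. It uses only the current state, the previous state and, if $d>1$, the time.
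\end{enumerate}
\end{theorem}

Up to logarithms, the learning time grows from $N$ to $T\approx Nh_kL$, which is $N^2L$ when $Z=1$. For regret, take $\Delta=N^{\alpha-1}$. Then (ii) gives regret at most $9t^\alpha\log(et)$, and (iii) gives
\[
\widetilde\Omega\big(T^\alpha(Lh_k)^{1-\alpha}\big),\qquad\text{which is}\qquad\widetilde\Omega\big(T^{(1+\alpha)/2}L^{(1-\alpha)/2}\big)\ \text{ when }Z=1.
\]
Regret is nondecreasing in these games, so (ii) and Markov's inequality give the hypothesis of Corollary~\ref{cor} with $c=36\log(eT)$. Hence the corollary is tight in $T$, $L$ and $h$ for every $\alpha$. As usual for minimax bounds, the hard class depends on $T$. Note that (iii) is a lower bound on Bayesian regret against an uninformed opponent, the criterion used by \citet{jjn}.

\section{ANALYSIS}

In this section, we prove the two theorems. A stationary opponent is optimal when the agent's objective accumulates step by step, as shortfall and evidence do. This is why Definition~\ref{def:learn} yields plans that work against all opponents. Learning, however, does not accumulate in this way: evidence against a game that is already refuted is worthless. The agent must therefore change plans, and each change may waste its investment in the old one. The upper bound controls this waste. The lower bound builds an opponent that keeps showing the agent what it has already seen.

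\subsection{Proof of Theorem~\ref{thm:upper}}

Consider a run with target $g$ and $\Theta_g\neq\emptyset$, and number its steps from $1$. Let $\phi_i$ be the potential in use at step $i$, and let $\xi_i$ and $\bar u_i$ be the realized values of $\xi$ and $\bar u$. The shortfall decomposes as
\begin{equation}\label{eq:decomp}
\eta\sum_{i=1}^t(g-r_i)=\frac{3t}n+\sum_{i=1}^t\xi_i+\sum_{i=1}^t\bar u_i+\sum_{i=1}^t\big(\phi_i(s_i)-\phi_i(s_{i+1})\big).
\end{equation}
Lemmas~\ref{lem:potential} and~\ref{lem:plan} show that plans exist. Lemma~\ref{lem:run} bounds the three sums on the right of \eqref{eq:decomp}. Lemma~\ref{lem:target} analyzes the choice of targets and completes the proof.

Fix $g$ and a committee $\cE\subseteq\Theta_g$. Note that $g\le1$. For a stationary profile $y$, define
\[
\bar p_y(o|s,a)=\Big(\avg_\theta\sqrt{\theta^y(o|s,a)}\Big)^2 .
\]
By Jensen's inequality $\sum_o\bar p_y(o|s,a)\le1$. The missing mass measures how much the committee disagrees. For $U:\cS\to[1,e]$, let
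\[
(\cT U)(s)=\max_y\min_a\sum_o\bar p_y(o|s,a)\,e^{\eta(g-r(o))-1/n}\,U(\nx(o)).
\]
The maximum is attained, and it involves only the components of $y$ at $s$.

\begin{lemma}\label{lem:potential}
There is a function $U:\cS\to[1,e]$ with $\cT U\le U$.
\end{lemma}

\begin{proof}
By Brouwer's theorem, some $U\in[1,e]^{\cS}$ satisfies $U=\min\{e,\max\{1,\cT U\}\}$. If $U<e$ everywhere, then $\cT U\le U$ and we are done. We assume that $U(s_1)=e$ for some $s_1$ and derive a contradiction.

Choose a maximizer in $(\cT U)(s)$ at every state. This defines a stationary profile $y$. Whenever $U(s)>1$ we have $(\cT U)(s)\ge U(s)$, that is,
\begin{equation}\label{eq:sub}
\sum_o\bar p_y(o|s,a)\,e^{\eta(g-r(o))-1/n}\,U(\nx(o))\ge U(s)\qquad\text{for all }a.
\end{equation}
Let $\sigma$ be the policy that Definition~\ref{def:learn} provides for $y$, the uniform prior on $\cE$ and the initial state $s_1$.

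\emph{Step 1: $\sigma$ falls behind in a reference environment.} Let
\[
\kappa(s,a)=1-\sum_o\bar p_y(o|s,a)\in[0,1),\qquad Q(o|s,a)=\frac{\bar p_y(o|s,a)}{1-\kappa(s,a)}.
\]
Let $\QQ$ be the law of the following process. The agent follows $\sigma$ from $s_1$, and outcomes are drawn from $Q$. At each step an alarm, which $\sigma$ does not see, rings with probability $\kappa(s_t,a_t)$, conditionally independently of $o_t$. The conditional probability of outcome $o$ and no alarm is therefore $\bar p_y(o|s_t,a_t)$.

Put $X_t=\sum_{i\le t}(g-r_i)$. Let $\tau$ be the first $t\ge1$ at which the alarm rings, or $X_t>R$, or $U(s_{t+1})=1$, or $t=n$. Let $F$ be the event that no alarm rings up to and including step $\tau$ and that $X_\tau>R$. Put $p=\QQ(F)$. By \eqref{eq:sub}, the process
\[
V_t=\mathbf 1\{\text{no alarm in steps }1,\dots,t\}\;e^{\eta X_t-t/n}\,U(s_{t+1}),
\]
stopped at $\tau$, is a submartingale with $V_0=e$.

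We have $\eta X_\tau\le\eta(R+1)=1/40$. On $F$ this gives $V_\tau\le e^{1/40}e$. Outside $F$, either the alarm has rung, or $U(s_{\tau+1})=1$, or $\tau=n$. In each of these cases $V_\tau\le e^{1/40}$. Hence $e\le e^{1/40}(pe+1-p)$, and so
\[
1-p\le\frac{e\,(1-e^{-1/40})}{e-1}\le\frac{e}{40(e-1)}<\frac1{25}.
\]

\emph{Step 2: $\sigma$ falls behind in the games of the committee.} For $\theta\in\cE$, let $\PP_\theta$ be the law of the same process with $\theta^y$ in place of $Q$. Since $Q>0$ wherever $\theta^y>0$, we have $\PP_\theta(F)=\E_\QQ[\Lambda_\tau^2\mathbf 1_F]$, where
\[
\Lambda_t=\prod_{i\le t}\sqrt{\theta^y(o_i|s_i,a_i)/Q(o_i|s_i,a_i)}.
\]
Let $\omega_\theta(s,a)=1-\sum_o\sqrt{\theta^y(o|s,a)Q(o|s,a)}\ge0$. Given the past and $a_t$, the ratio $\Lambda_t/\Lambda_{t-1}$ has mean $1-\omega_\theta(s_t,a_t)$ and second moment $1$ under $\QQ$. So the conditional expected increment of $(\Lambda_t-1)^2$ is $2\Lambda_{t-1}\omega_\theta(s_t,a_t)$.

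Let $\tau'$ be the minimum of $\tau$ and the first time at which $\Lambda_t>2$. If $\tau'<\tau$, then $(\Lambda_{\tau'}-1)^2\ge1$. Therefore
\[
\E_\QQ(1-\Lambda_\tau)_+^2\le\E_\QQ(\Lambda_{\tau'}-1)^2\le4\,\E_\QQ\sum_{t\le\tau}\omega_\theta(s_t,a_t).
\]
By the definition of $\bar p_y$, we have $\avg_\theta\omega_\theta=1-\sqrt{1-\kappa}\le\kappa$. Moreover, $\E_\QQ\sum_{t\le\tau}\kappa(s_t,a_t)$ is the probability that the alarm rings by step $\tau$, which is at most $1-p$. Hence $\avg_\theta\E_\QQ(1-\Lambda_\tau)_+^2\le4(1-p)$.

Finally, $\mathbf 1_F\le\Lambda_\tau\mathbf 1_F+(1-\Lambda_\tau)_+$. The triangle inequality in $L^2$, for the product of $\QQ$ and the uniform law on $\cE$, gives
\[
\Big(\avg_\theta\PP_\theta(F)\Big)^{1/2}\ge\sqrt p-2\sqrt{1-p}\ge\frac{\sqrt{24}-2}5>\frac12 .
\]
Every $\theta\in\cE$ has $J(\theta)\ge g$, so on $F$ the regret exceeds $R$ at time $\tau\le n$. This contradicts the choice of $\sigma$.
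\end{proof}

\begin{lemma}\label{lem:plan}
The pair $(g,\cE)$ has a plan.
\end{lemma}

\begin{proof}
Take $U$ from Lemma~\ref{lem:potential} and let $\phi=\log U$. Fix a state $s$ and drop it from the notation. Put
\[
G(o)=\exp\big(\eta(g-r(o))-1/n+\phi(\nx(o))-\phi(s)\big)\in(0,4].
\]
Lemma~\ref{lem:potential} says that
\begin{equation}\label{eq:val}
\max_y\min_a\sum_o\bar p_y(o|a)\,G(o)\le1 .
\end{equation}
We will find a distribution $x$ and positive functions $\ell_\theta(a,o)$, with average $\bar\ell=\avg_\theta\ell_\theta$, such that for all $b$, all $\theta\in\cE$ and all $\theta'\in\Theta$,
\begin{equation}\label{eq:ell}
\sum_{a,o}\frac{x(a)\,\theta(o|a,b)}{\ell_\theta(a,o)^{2}}\le1,\qquad
\sum_{a,o}x(a)\,\theta'(o|a,b)\sqrt{G(o)}\,\bar\ell(a,o)\le1+\frac1{2n}.
\end{equation}
This suffices. Set $u_\theta=-2\log(\ell_\theta+\frac1{4n})\le2\log(4n)$. Then \eqref{eq:P1} follows from the first inequality. The arithmetic-geometric mean inequality gives $e^{-\bar u/2}\le\bar\ell+\frac1{4n}$. Since $e^{\xi/2}=e^{-1/n}\sqrt G\,e^{-\bar u/2}$ and $\sqrt G\le2$, the left side of \eqref{eq:P2} is at most $e^{-1/n}(1+1/n)\le1$.

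\emph{Case 1: the $y_\theta$ are unrestricted.} Let $x$ range over distributions of full support, $f=(f_\theta(a,o))$ over positive arrays, and $Q(\cdot|a)$ over all distributions on $\cO$. Define
\[
\mathcal L(x,f;Q,y)=\frac12\avg_\theta\sum_{a,o}\Big(Q(o|a)\,G(o)\,\frac{x(a)^2}{f_\theta(a,o)}+\theta^y(o|a)\,f_\theta(a,o)\Big).
\]
This function is continuous, jointly convex in $(x,f)$ and affine in $(Q,y)$. Both domains are convex and the second is compact. By the minimax theorem of \citet{sion}, $\inf_{x,f}\max_{Q,y}\mathcal L=\sup_{Q,y}\inf_{x,f}\mathcal L$. Minimizing term by term and applying Cauchy--Schwarz,
\[
\inf_f\mathcal L=\sum_ax(a)\sum_o\sqrt{Q(o|a)\,G(o)\,\bar p_y(o|a)}\le\sum_ax(a)\Big(\sum_o\bar p_y(o|a)\,G(o)\Big)^{1/2}.
\]
By \eqref{eq:val}, the infimum of the right side over $x$ is at most $1$. So some $(x,f)$ has $\max_{Q,y}\mathcal L\le1+\frac1{2n}$. This maximum equals $(I_1+I_2)/2$, where
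\[
I_1=\sum_ax(a)\max_o\Big\{G(o)\avg_\theta\frac{x(a)}{f_\theta(a,o)}\Big\},\qquad I_2=\avg_\theta c_\theta,\qquad c_\theta=\max_b\sum_{a,o}\theta(o|a,b)f_\theta(a,o).
\]
Put $\ell_\theta(a,o)=\sqrt{c_\theta\,x(a)/f_\theta(a,o)}$. The first inequality in \eqref{eq:ell} holds by the definition of $c_\theta$. Cauchy--Schwarz over $\theta$ and Jensen's inequality over $a$ give
\[
\sum_ax(a)\max_o\Big\{\sqrt{G(o)}\,\bar\ell(a,o)\Big\}\le\sqrt{I_1I_2}\le1+\frac1{2n},
\]
which implies the second. This argument used only \eqref{eq:val} and $G>0$.

\emph{Case 2: actions are observed and the $y_\theta$ are equal.} Write $\bar p_b$ for $\bar p_y$ when $y$ is the pure action $b$. For $o\in\cO_b$ we have $\bar p_y(o|a)=y(b)\,\bar p_b(o|a)$. Let
\[
M(a,b)=\sum_{o\in\cO_b}\bar p_b(o|a)\,G(o)>0 .
\]
By \eqref{eq:val} and the minimax theorem for matrices, some $x$ has $\sum_ax(a)M(a,b)\le1$ for all $b$. For each $(a,b)$, apply Case 1 to this single pair of actions, the outcome set $\cO_b$ and the function $G/M(a,b)$. This defines $\ell_\theta(a,\cdot)$ on $\cO_b$, with
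\[
\sum_o\frac{\theta(o|a,b)}{\ell_\theta(a,o)^2}\le1,\qquad\sum_o\theta'(o|a,b)\sqrt{G(o)}\,\bar\ell(a,o)\le\Big(1+\frac1{2n}\Big)\sqrt{M(a,b)} .
\]
Averaging over $a\sim x$ and applying Jensen's inequality gives \eqref{eq:ell}.
\end{proof}

\begin{lemma}\label{lem:run}
With probability at least $1-\delta$, the following hold up to time $T$ for every run with $\Theta_g\neq\emptyset$.
\begin{enumerate}
\item[(a)] For every $t$, the first $t$ steps of the run satisfy $\sum_{i\le t}(g-r_i)\le\epsilon t+B$.
\item[(b)] If $J(\theta_*)\ge g$, the run lasts until the end of its epoch.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:P2}, the process $\exp(\frac12\sum_{i\le t}\xi_i)$ is a supermartingale within each run. By \eqref{eq:P1}, the exponential of the score of $\theta_*$ is a supermartingale within each phase. A nonnegative supermartingale started at $1$ ever exceeds $e^\lambda$ with probability at most $e^{-\lambda}=\delta/(4T)$. There are at most $T$ runs and at most $T$ phases, and each starts at a stopping time. So, with probability at least $1-\delta/2$, we always have $\sum_{i\le t}\xi_i\le2\lambda$, and $\theta_*$ is never eliminated. This proves (b) and bounds the first sum on the right of \eqref{eq:decomp}.

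Now consider the second sum. At the start of an episode, every member of the committee has score at most $\lambda$, and a step adds at most $2\lambda$. So no score ever exceeds $\lambda+2m\lambda$. Over any initial part of a phase, the sum of the $\bar u_i$ equals the sum of all scores divided by $q$. The phase starts with at most $2q$ games, so this is at most $2(\lambda+2m\lambda)$. A completed phase more than halves $\cD$, so a run has at most $L$ phases. Hence
\[
\sum_{i\le t}\bar u_i\le2L(\lambda+2m\lambda)\le22\,\Gamma L\lambda^2 .
\]

Call the third sum $\Psi$. It telescopes within each episode. An episode therefore contributes at most $1$, and it contributes $0$ if it ends in the state where it began. We treat the three stopping rules in turn.
\begin{enumerate}
\item There are at most $t/n+1$ episodes, so $\Psi\le t/n+1$.
\item From any history, $s_0$ is reached within $2h$ steps with probability at least $1/2$. So, with probability at least $1-\delta/4$, every $m$ consecutive steps up to time $T$ include an arrival at $s_0$. Then all episodes of the run, except the first and the current one, begin and end at $s_0$. Hence $\Psi\le2$.
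\item Number the steps of a phase from $1$. Let $\Phi_i(s)$ be the smallest potential at $s$ among the committees available at step $i$, and let $\Phi_0=0$. The family of available committees only shrinks, so $\Phi_i(s)\in[0,1]$ is nondecreasing in $i$. The choice of committee gives $\phi_i(s_i)=\Phi_i(s_i)$ and $\phi_i(s_{i+1})\ge\Phi_i(s_{i+1})$. The contribution of the phase is thus at most
\[
\sum_i\big(\Phi_i(s_i)-\Phi_{i-1}(s_i)\big)\le\sum_s\sum_i\big(\Phi_i(s)-\Phi_{i-1}(s)\big)\le S .
\]
Hence $\Psi\le SL$.
\end{enumerate}
In every case $\Psi\le t/n+2\Gamma L$. So the right side of \eqref{eq:decomp} is at most $4t/n+26\,\Gamma L\lambda^2$, which proves (a).
\end{proof}

It remains to compare the targets with the unknown $J(\theta_*)$.

\begin{lemma}\label{lem:target}
On the event of Lemma~\ref{lem:run}, $\Reg_t\le\epsilon t+1+3B\lceil\log_2T\rceil$ for all $t\le T$.
\end{lemma}

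\begin{proof}
Let $Y_t=\Reg_t-\epsilon t$ and $\beta_j=1+3jB$. Then $Y_1\le\beta_0$. We show that if $Y\le\beta_j$ at the start of epoch $j$, then $Y\le\beta_{j+1}$ throughout that epoch.

A run of epoch $j$ that starts after $t$ steps has $J(\theta_*)-g=(Y_t-\beta_j)/t$. It lasts at most $2^j\le t$ steps. By (a), throughout this run
\[
Y\le Y_t+(Y_t-\beta_j)_++B .
\]
This also holds for a one-step run with $\Theta_g=\emptyset$, because $B\ge1$. So, as long as runs start with $Y_t\le\beta_j$, we have $Y\le\beta_j+B$.

Consider the first run that starts with $Y_t>\beta_j$, if there is one. It has $Y_t\le\beta_j+B$, so $Y\le\beta_j+3B$ during it. It also has $J(\theta_*)>g$, so by (b) it is the last run of the epoch. This proves the claim. There are $\lceil\log_2T\rceil$ epochs.
\end{proof}

Since $\epsilon=160(R+1)/n$, $B=1040(R+1)\Gamma L\lambda^2$ and $\lceil\log_2T\rceil\le1.5\lambda$, Theorem~\ref{thm:upper} follows.

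\subsection{Proof of Theorem~\ref{thm:lower}}

We first construct a game without rewards in which the agent tries to visit $k$ \emph{nodes}. We then hide the information about $\theta_*$ at the nodes.

\paragraph{The covering game.} A \emph{position} is a pair $(j,v)$ of a node $j\in[k]$ and a level $v\in\{0,\dots,k\}$. A \emph{menu} is a nonempty set of positions. The states are the positions and the menus. At position $(j,v)$ the agent chooses one of the following moves:
\begin{itemize}
\item \emph{climb} to $(j,v+1)$, if $v<k$;
\item \emph{jump} to any position $(i,0)$, if $v=k$;
\item \emph{offer} any menu that contains $(j,v)$, which becomes the next state.
\end{itemize}
At a menu, the opponent picks one of its elements as the next state.

An opponent that remembers the previous state can send the agent back after every offer. The node then changes only through jumps, and each jump needs $k$ climbs. Visiting all nodes therefore takes at least $k(k-1)$ steps. A stationary opponent does not know from which position a menu was offered, and the next lemma exploits this.

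\begin{lemma}\label{lem:cover}
There are integers $h_k\asymp k\log^2k$, with $h_k\ge 40k$, and a policy of the agent with the following property. Starting from $(1,0)$, against any stationary opponent, with probability at least $1/2$ the first $h_k$ states include a position at every node.
\end{lemma}

\begin{proof}
Let $K=\lceil\log_2(8k)\rceil$ and $K'=\lceil\log_2(8k(K+1))\rceil$. The agent keeps a set $V$ of nodes still to be visited, initially $[k]$. It plays $K$ rounds, and stops early if $V$ is empty at the start of a round. Each round starts at level $0$ and has three parts.
\begin{enumerate}
\item Draw $i$ uniformly from $V$ and delete it from $V$. Climb and jump to $(i,0)$, which we call the \emph{hub}.
\item For $v=k,k-1,\dots,1$, perform trials until one succeeds. A \emph{trial} repeatedly offers the menu $\{(i,0)\}\cup(V\times\{v\})$, with the current $V$. It succeeds if the opponent picks the hub $K'$ times in a row, and then this menu is \emph{certified} and named $C_v$. It fails as soon as the opponent picks another position.
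\item For each $j\in V$, offer $\{(i,0),(j,0)\}$ once.
\end{enumerate}
Whenever an offer in part 2 or 3 is answered by a position $(j,v)$ other than the hub, the agent deletes $j$ from $V$ and \emph{returns} to the hub before it continues. If $v=k$, it returns by a jump. Otherwise it climbs to $(j,v+1)$, which belongs to $C_{v+1}$ because $V$ only shrinks. It then offers $C_{v+1}$ until the hub is picked. These offers are legal because every answer lies in $C_{v+1}$. No further node is deleted during a return.

Call a menu of a trial \emph{bad} if the opponent picks the hub from it with probability less than $1/2$. Each trial ends in a deletion or a certification, so there are at most $k(K+1)$ trials. The probability that a bad menu is ever certified is thus at most $k(K+1)2^{-K'}\le1/8$. If this happens, we halt the procedure for the purpose of the analysis and set $V=\emptyset$.

There are at most $k$ returns. An offer takes two steps, so each return has expected length at most $5$. With probability at least $7/8$, the returns take at most $40k$ steps in total. The number of other steps is at most $K(k+1)+2K'k(K+1)+2Kk$. Let $h_k$ be this number plus $40k+1$.

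Let $y_{ij}$ be the probability that the opponent picks $(i,0)$ from $\{(i,0),(j,0)\}$. By stationarity, $y_{ij}+y_{ji}=1$. In a round with hub $(i,0)$, node $j$ stays in $V$ with probability at most $y_{ij}$. Given the nonempty set $V$ at the start of a round, its expected size at the end is therefore at most
\[
\frac1{|V|}\sum_{i,j\in V,\;i\ne j}y_{ij}=\frac{|V|-1}2 .
\]
After $K$ rounds, $V$ is nonempty with probability at most $k2^{-K}\le1/8$. Every deleted node has been visited, and the three failure probabilities add up to at most $3/8$.
\end{proof}

\paragraph{The class $\Theta$.} Let $W=\lfloor Zk^2/16\rfloor$, so that $T=dW$, and let $P=16T$. The states are $s_0$ and the triples $(l,z,\zeta)$. Here $l\in[d]$ is a \emph{lock}, $z\in[Z]$ is a \emph{page}, and $\zeta$ is a state of the covering game. A game is specified by a \emph{key} $w_0\in[P]$ and, for each lock $l$, a \emph{password} $w_l\in[P]$ and a \emph{hiding place} $(z_l,j_l)\in[Z]\times[k]$. The class $\Theta$ consists of all such choices.

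At $s_0$ the reward is $\Delta$, the opponent picks a lock $l$, and the next state is $(l,z,(1,0))$ with $z$ uniform. At $(l,z,\zeta)$ the players move in the covering game. In addition, the agent names a destination state and two guesses in $\{0,\dots,P\}$, one for the password and one for the key. The guess $0$ is always wrong. The rules are as follows.
\begin{itemize}
\item The reward is $\Delta$ if the password guess equals $w_l$, and $0$ otherwise.
\item If $z=z_l$ and $\zeta$ is a position at node $j_l$, the outcome displays $w_1,\dots,w_l$.
\item With probability $1/h_k$ the next state is $s_0$. Otherwise, it is the destination if the key guess equals $w_0$. If the key guess is wrong, it is $(l,z,\zeta')$, where $\zeta'$ is the next state of the covering game.
\end{itemize}
The outcome consists of the opponent's action, the reward, the next state and the display, if any. A \emph{pass} is a maximal block of steps spent outside $s_0$. Its length is geometric with mean $h_k$.

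\paragraph{Proof of (i).} We have $|\Theta|=(Zk)^dP^{d+1}$, and $s_0$ is reached in at most $h_k+1$ expected steps. With the key, any state is reached in at most $2/(1-1/h_k)\le3$ expected steps. With the passwords, the agent earns the largest possible reward $\Delta$ at every step.

\paragraph{Proof of (ii).} The agent always guesses $0$ for the key. It uses the password of the current lock if that password has been displayed. Otherwise it guesses $0$ and follows the policy of Lemma~\ref{lem:cover}, restarted at each pass. If the initial state is not $s_0$, it moves arbitrarily until $s_0$ is reached, at an expected cost of at most $\Delta h_k$.

Number the passes that follow a visit to $s_0$. Call such a pass \emph{costly} if the password of its lock is unknown when it starts. A costly pass finds the hiding place of its lock if the page is right, the pass lasts at least $h_k$ steps, and the covering policy succeeds. Given the past, this has probability at least
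\[
\frac1Z\cdot\Big(1-\frac1{h_k}\Big)^{h_k-1}\cdot\frac12\ge\frac1{8Z}.
\]
Since the opponent is stationary, the locks of the passes are independent with a common law $\mu$. Let $\mu_{\ge l}=\sum_{l'\ge l}\mu(l')$. While $w_l$ is unknown, so are the passwords of all higher locks. Until then, each pass displays $w_l$ with conditional probability at least $\mu_{\ge l}/(8Z)$. So pass $i$ is costly with probability at most
\[
\sum_l\mu(l)\Big(1-\frac{\mu_{\ge l}}{8Z}\Big)^{i-1}\le\int_0^1\Big(1-\frac x{8Z}\Big)^{i-1}dx\le\frac{8Z}i .
\]
Only costly passes incur regret, each costs at most $\Delta h_k$ in expectation, and at most $t$ passes start by time $t$. Hence
\[
\E\,\Reg_t\le\Delta h_k\big(1+8Z\log(et)\big)\le9\Delta N\log(et).
\]
The bound $\Delta t$ is immediate.

\paragraph{Proof of (iii).} The initial state is $s_0$. Divide the horizon into $d$ windows of $W$ steps. During window $l$ the opponent picks lock $l$ at $s_0$. At a menu it picks the previous position, or a fixed element if that is not possible. Fix any algorithm of the agent.

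Consider a modified game in which all guesses of the key fail, and so do all guesses of passwords that have not yet been displayed. In this game, the key and each undisplayed password are uniform given the history. So a step contains a correct guess that fails for this reason with probability at most $2/P$. The two games can be coupled to agree until such a step. They therefore differ with probability at most $2T/P=1/8$.

We bound the reward of window $l$ in the modified game. In expectation, at most $h_k$ steps of the window precede its first visit to $s_0$, and at most $1+W/h_k$ steps are spent at $s_0$. All other steps of the window have lock $l$. Lock $l$ was not used in earlier windows, and no higher lock has been used yet. So these steps earn nothing unless the hiding place $(z_l,j_l)$ is visited with lock $l$ during the window.

Until such a visit, the play agrees with the play in the game from which this hiding place is removed. The latter play is independent of $(z_l,j_l)$. In it, a new pair (page, node) is entered only at the start of a pass or by a jump. The expected number of pairs visited with lock $l$ during the window is thus at most $1+W/h_k+W/k$. So the hiding place is found with probability at most
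\[
\frac{1+2W/k}{Zk}\le\frac1k+\frac18 .
\]
The expected number of rewarded steps in the window is therefore at most
\[
h_k+1+\frac W{h_k}+W\Big(\frac1k+\frac18\Big)\le\frac W4,
\]
where the last inequality holds for $k\ge k_0$ because $h_k=o(k^2)$. In the original game, the expected total reward is at most $\Delta T(1/4+1/8)$. Hence $\E\,\Reg_T\ge\Delta T/2$. This completes the proof of Theorem~\ref{thm:lower}.

\begin{remark}\label{rem:small}
The construction has exponentially many menus. They are needed only because the agent in (ii) is not told the opponent's policy. Take $Z=d=1$ and keep only the menus $\{(i,0),(j,0)\}$. Then $S=O(k^2)$, and the proofs of (i) and (iii) are unchanged.

An agent that is told the policy, as in Definition~\ref{def:learn}, can orient each pair of nodes towards one that is picked with probability at least $1/2$. Every tournament has a Hamiltonian path. The agent reaches the start of this path in $k+1$ steps, and follows it in at most $4k$ expected steps by repeated offers. By Markov's inequality the conclusion of Lemma~\ref{lem:cover} holds, and so does the bound in (ii). Thus the exponent $3/4$ in the reduction is already necessary with polynomially many states. Moreover, $S$ in Theorem~\ref{thm:upper} cannot be replaced by $S^\beta$ for any $\beta<1/2$.
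\end{remark}

\section{CONCLUSIONS}

We showed that learning a zero-sum stochastic game against an arbitrary opponent reduces to single-agent RL against stationary opponents, for every finite model class and along a single trajectory. Up to logarithmic factors, the reduction multiplies the learning time $n$ by $\min\{n,h,S\}\log|\Theta|$, and this is optimal in $n$, $h$ and $\log|\Theta|$. Ergodicity, a finite horizon or a small state space therefore preserves the regret exponent. Finite diameter does not: in the worst case, $\sqrt T$ becomes $T^{3/4}$.

Two questions remain open. The optimal dependence of the price on the number of states lies between $\sqrt S$ and $S$. Also, \alg\ searches over committees, and we do not know whether the reduction can be made computationally efficient given a single-agent learner as a subroutine.

\end{document}
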